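\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{define}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}

\title{Universal approximation by forced Hamiltonian neural networks\\ with one fixed force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brantner and Tyranowski proved that Generalized Forced Hamiltonian Neural Networks approximate every Lagrange-d'Alembert map in the $C^r$ topology on compact sets. Their construction uses a number of trained force networks that grows with the accuracy. We show that no force has to be trained and that the number of forced blocks need not grow. Any one fixed smooth force $f(p)$ suffices, provided that $\det(I+Df)$ takes values on both sides of $1$. For invertible orientation-preserving blocks this condition is also necessary. Every volume-preserving target can be approximated with a number of forced blocks that depends only on the dimension, and for one explicit quadratic force this holds for all targets. For an invertible block with bounded log-Jacobian, the least number of forced blocks lies between $\nu$ and $\nu+O(1+\sqrt\nu)$, where $\nu$ is an explicit bound given by the change of volume. The proof separates thin tubes in phase space by symplectic maps, so that the same forced blocks can act on all of them at once.
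\end{abstract}

\section{Introduction}

A mechanical system with $n$ degrees of freedom and an external force is described on $T^*Q\simeq\R^n\times\R^n$ by
\begin{equation}\label{eq:system}
\dot q=\nabla_pH(q,p,t),\qquad \dot p=-\nabla_qH(q,p,t)+f_{\rm sys}(q,p,t).
\end{equation}
Brantner and Tyranowski \cite{BT} call the evolution maps of such systems Lagrange-d'Alembert maps. They learn them with Generalized Forced Hamiltonian Neural Networks (GFHNNs), which are compositions of blocks $LDE_{T,U,f}:(q,p)\mapsto(\hat q,\hat p)$ of the form
\begin{equation}\label{eq:block}
\hat q=q+\nabla T(p),\qquad \hat p=p-\nabla U(\hat q)+f(\hat q,p).
\end{equation}
Each block has its own multilayer perceptrons $T$, $U$ and $f$. The universal approximation theorem \cite[Theorem~3.4]{BT} states that a Lagrange-d'Alembert map of class $C^{r+1}$ can be approximated by GFHNNs in $C^r(K)$, for every compact $K$ and to any accuracy $\epsilon$. Its proof discretizes time and uses on the order of $1/\epsilon$ force networks, each with $2n$ inputs.

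The forces are the only non-symplectic part of this architecture. Our goal is to determine which forces are needed, and how many. We fix one smooth force $f=f(p)$ in advance and allow each block to use either $f$ or no force at all. If $J=\det(I+Df)$ takes values on both sides of $1$, we prove that every orientation-preserving diffeomorphism $\varphi$ can be approximated on a ball $K$ with at most
\[
C\Big(1+\frac1\mu\max_K|\log\det D\varphi|\Big)
\]
forced blocks (Theorem~\ref{thm:universal}). Here $C$ depends only on $n$, and $\mu>0$ only on $f$. The bound involves neither the accuracy nor the order of the derivatives, and it depends on the target only through its Jacobian determinant. For $f(p)=(p_1^2,0,\dots,0)$ the second term can be dropped. If the block is invertible and $\log J$ is bounded, we also find the least number of forced blocks up to a lower-order term (Theorem~\ref{thm:sharp}). Its leading term is
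\begin{equation}\label{eq:nu}
\nu=\max\bigg\{\frac{\max_K\log\det D\varphi}{\sup\log J},\ \frac{\min_K\log\det D\varphi}{\inf\log J}\bigg\}.
\end{equation}
As in \cite{BT}, the number of force-free blocks may depend on the accuracy.

\subsection{Symplectic and conformally symplectic networks}

Without forces, \eqref{eq:block} gives the Generalized Hamiltonian Neural Networks of \cite{Horn}, which include SympNets \cite{Jin} and H\'enonNets \cite{Burby}. They approximate all symplectic diffeomorphisms, by a theorem of Turaev \cite{Turaev}. By the Eliashberg--Gromov rigidity theorem \cite{MS} they approximate no other diffeomorphisms, even uniformly. Gong et al.\ \cite{Gong} place a symplectic core between two linear damping layers, which gives conformally symplectic maps. Our result shows that a bounded number of fixed nonlinear layers already gives all Lagrange-d'Alembert maps.

\subsection{Invertible networks}

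Coupling networks approximate diffeomorphisms together with their derivatives \cite{Teshima,Ishikawa}. On the square, Lui, Xu and Zhang \cite{Lui} obtain a depth that is independent of the accuracy and uniform over classes with bounded $C^2$ norm and Jacobian bounded below. In these works the nonlinear layers are trained. Duan and Cai \cite{Duan} obtain uniform approximation from affine vector fields and one fixed nonlinear field. In our setting the freely available maps are symplectic, so even a general linear map needs forced blocks, and we count how often the fixed block is used.

\subsection{Generating groups of diffeomorphisms}

The closest geometric result is Gromov's maximality theorem \cite[Section~3.4.4]{Gromov}. Roughly stated, on a closed symplectic manifold the Hamiltonian diffeomorphisms and one volume-preserving map that is neither symplectic nor antisymplectic generate all exact volume-preserving diffeomorphisms. Proposition~\ref{prop:volume} is an approximate statement of this kind in $\R^{2n}$, with a uniform bound on the number of factors. For a related factorization into optimal transport maps see \cite{AG}.

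Several tools in our proofs are classical. Proposition~\ref{prop:planar} uses the weak coupling limit for symplectic fibrations \cite{GLS}. Splitting a volume-preserving map into planar ones goes back to Feng and Shang \cite{FS}, and adjusting Jacobians by one-dimensional integration to Knothe \cite{Knothe}. Proposition~\ref{prop:separate} is a version of the extension after restriction principle \cite{Schlenk}. The shifted families of cubes are those of Kolmogorov and Ostrand \cite{Ostrand}, and coloured cubes were transported symplectically in \cite{RS}. Displacing the support of a map in order to bound a word length is an idea used in \cite{BIP}.

\subsection{Outline of the paper}

Section~\ref{sec:networks} defines the networks and reduces the problem to one about products of diffeomorphisms. Section~\ref{sec:planar} treats linear maps and maps that change two coordinates. Section~\ref{sec:volume} proves the uniform bound for volume-preserving maps. Section~\ref{sec:main} contains the universal approximation theorem and the lower bounds, and Section~\ref{sec:summary} lists the questions that remain.

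\section{Lagrange-d'Alembert maps and networks with a fixed force}\label{sec:networks}

Let $d=2n$, let $\omega$ be the canonical symplectic form, and let $\Sy$ be the group of smooth symplectic diffeomorphisms of $\R^d$. Unless stated otherwise, maps are smooth, diffeomorphisms act on $\R^d$, and embeddings map open subsets of $\R^d$ into $\R^d$. Diffeomorphisms and embeddings are assumed to preserve orientation. Juxtaposition denotes composition, and $\lambda_\psi=\log\det D\psi$ is the log-Jacobian of $\psi$. The letter $C$ denotes constants that depend only on $n$ and may change from line to line.

\subsection{Lagrange-d'Alembert maps}

We use two standard extension facts \cite{MS,Schlenk}.
\begin{itemize}
\item[(E1)] An embedding of a convex open set agrees, on any given compact subset, with the time-one map of a compactly supported time-dependent vector field. The field can be taken divergence-free if the embedding preserves volume, and Hamiltonian if it is symplectic.
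\item[(E2)] Let $e_s$, $0\le s\le1$, be a smooth path of symplectic embeddings of an open set with simply connected components, starting at the inclusion. Then $e_1$ agrees, on any given compact subset, with a compactly supported element of $\Sy$.
\end{itemize}
Both follow by cutting off the generating field of an isotopy, or its potential. In (E1) one first joins the embedding $\psi$ to a linear map through $(\psi(sx)-\psi(0))/s$.

In \cite{BT}, $LdA^s(T^*Q)$ is the set of evolution maps of \eqref{eq:system} over a finite time interval, where $H\in C^{s+1}$, $f_{\rm sys}\in C^s$, the map $p\mapsto\nabla_pH$ is a diffeomorphism, and all solutions exist on the whole interval. Such maps are orientation-preserving $C^s$ diffeomorphisms. For the lower bounds we need the following converse.

\begin{prop}\label{prop:lda}
Every diffeomorphism agrees, on any given compact set, with a smooth Lagrange-d'Alembert map.
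\end{prop}

\begin{proof}
By (E1) it suffices to consider the end $\psi_1$ of a compactly supported isotopy $\psi_t$ from the identity that is stationary near $t=0,1$. Let $R_\theta(q,p)=(q\cos\theta+p\sin\theta,\,p\cos\theta-q\sin\theta)$ and $\Omega\in2\pi\mathbb N$. Let $Q_t$ be the $q$-component of $R_{\Omega t}\psi_t$, and put $P_t=\dot Q_t/\Omega$ and $F_t=(Q_t,P_t)$. Then $R_{-\Omega t}F_t-\psi_t$ has fixed compact support and is $O(1/\Omega)$ in $C^1$. For large $\Omega$ the maps $F_t$ are therefore diffeomorphisms, with $F_0=\mathrm{id}$ and $F_1=\psi_1$. They form the flow of \eqref{eq:system} with $H=\Omega|p|^2/2$ and $f_{\rm sys}=\dot P_t\circ F_t^{-1}$.
\end{proof}

\subsection{Neural network architecture}

Fix $f\in C^\infty(\R^n,\R^n)$ and put
\[
G(p)=p+f(p),\qquad J=\det DG,\qquad \Phi(q,p)=LDE_{0,0,f}(q,p)=(q,G(p)).
\]
Note that $LDE_{T,U,f}=LDE_{0,U,0}\,\Phi\,LDE_{T,0,0}$.

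\begin{assume}[{\bf Standing assumption on the force}]\label{ass}
The function $J$ takes a value less than $1$ and a value greater than $1$.
\end{assume}

Let $e_1=(1,0,\dots,0)$. The assumption holds for $p_1^2e_1$, for the two-neuron network $c\,(\tanh p_1-\tanh(p_1-1))e_1$, and for the Rayleigh force $c\,(1-|p|^2)p$. The constant $c>0$ may be arbitrarily small.

\begin{define}[{\bf Networks with a fixed force}]
Let $r\ge0$, and fix a bounded non-constant activation function of class $C^{r+1}$. An $f$-network is a finite composition of force-free blocks $LDE_{\tilde T,\tilde U,0}$ and forced blocks $LDE_{\tilde T,\tilde U,f}$, each with its own multilayer perceptrons $\tilde T,\tilde U$. We denote by $N_r(\varphi,K)$ the least $N$ such that $\varphi$ is a limit in $C^r(K)$ of $f$-networks with at most $N$ forced blocks. It is infinite if no such $N$ exists.
\end{define}

\subsection{Words and their cost}

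A $\Phi$-word of length $N$ is a map $S_N\Phi S_{N-1}\cdots\Phi S_0$ with all $S_i\in\Sy$. For $\psi$ defined near a compact set $K$, the cost $\ell_K(\psi)$ is the least $N$ such that a sequence of $\Phi$-words of length at most $N$ converges to $\psi$ in $C^\infty$ on some neighborhood of $K$. We write $\ell(\psi)$ for the supremum over all compact subsets of the domain of $\psi$. Since composition is continuous,
\[
\ell_K(\psi_2\psi_1)\le\ell_{\psi_1(K)}(\psi_2)+\ell_K(\psi_1).
\]
By a diagonal argument, a bound on $\ell$ passes to limits in $C^\infty_{\rm loc}$ on a fixed open set. By (E1), symplectic embeddings of convex open sets and their inverses have cost zero.

\begin{prop}\label{prop:words}
For every $r\ge0$ we have $N_r(\psi,K)\le\ell_K(\psi)$.
\end{prop}

\begin{proof}
By \cite[Theorem~2]{Turaev}, every element of $\Sy$ is a $C^r$ limit on compact sets of compositions of translations and maps $(q,p)\mapsto(-p+\nabla V(q),q)$; see also \cite[Proposition~3.2]{BT}. These maps are compositions of maps $LDE_{T,U,0}$, because the rotation $(q,p)\mapsto(-p,q)$ is a product of three linear shears. By \cite[Theorem~3]{Hornik}, perceptrons with a bounded non-constant $C^{r+1}$ activation are dense in $C^{r+1}$ on compact sets. Hence each symplectic factor of a word can be approximated in $C^r$ by a network without forced blocks.
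\end{proof}

\subsection{Jacobians and coverings}

We record three elementary constructions.
\begin{itemize}
\item[(K1)] For a bounded function $\lambda$ on $\R^d$, let $k_\lambda$ replace $p_1$ by $\int_0^{p_1}e^\lambda\,dp_1$ and keep the other coordinates. This is a diffeomorphism with log-Jacobian $\lambda$.
\item[(K2)] Let $\psi$ be a diffeomorphism and $K$ a closed ball centered at $0$. If a bounded function $\lambda$ equals $\lambda_\psi$ near $K$, then some diffeomorphism with log-Jacobian $\lambda$ equals $\psi$ near $K$. Indeed, make $\psi$ compactly supported by (E1) and take $\psi k_{\lambda_\psi}^{-1}k_\lambda$.
\item[(K3)] For a diffeomorphism $Y$, let $Y^\flat$ be $Y$ followed by the map that replaces $q_1$ by $\int_0^{q_1}\det D(Y^{-1})\,dq_1$. This is a volume-preserving embedding of $\R^d$ that differs from $Y$ only in the $q_1$-component. It is onto if $\det DY$ is bounded.
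\end{itemize}

For integers $D\le d$ and $M\ge1$, and for $\delta>0$, let $\mathcal C_i$, $1\le i\le M$, be the family of disjoint closed cubes
\begin{equation}\label{eq:cubes}
\delta\Big(k+\tfrac iM(1,\dots,1)+\big[\tfrac1{4M},1-\tfrac1{4M}\big]^D\Big),\qquad k\in\Z^D.
\end{equation}
A real number is within $\delta/(3M)$ of $\delta(\Z+i/M)$ for at most one $i$. Thus, for all but at most $D$ indices $i$, a given point of $\R^D$ lies in a cube of $\mathcal C_i$, at distance at least $\delta/(12M)$ from its boundary. For $M=D+1$ there is consequently a partition of unity $\chi_1,\dots,\chi_M$ with $|\nabla\chi_i|\le C/\delta$ and with $\chi_i$ supported in the interiors of the cubes of $\mathcal C_i$.

\section{Linear and planar maps}\label{sec:planar}

\subsection{Linear maps}

Inverses of $\Phi$-words need not be $\Phi$-words, so we introduce an auxiliary generator. For an $n\times n$ matrix $B$ let $\Gamma_B(q,p)=(q,p+Bq)$. For $n\ge2$ let $\Gamma(q,p)=(q,p+q_2e_1)$, and for $n=1$ let $\Gamma=\mathrm{id}$. We define $\Gamma$-words and their costs $\gamma_K$ and $\gamma$ as above, with $\Gamma$ in place of $\Phi$.

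The map $\Gamma_B$ is symplectic when $B$ is symmetric. Conjugation by the symplectic map
\begin{equation}\label{eq:lift}
(q,p)\longmapsto(Pq,P^{-T}p),\qquad P\in GL_n(\R),
\end{equation}
changes $B$ by a congruence, and all antisymmetric matrices of rank two are congruent. Therefore
\begin{equation}\label{eq:ranktwo}
\Gamma_B\in\Sy\,\Gamma\,\Sy\qquad\text{if }\operatorname{rank}(B-B^T)=2.
\end{equation}
This applies to $\Gamma^{-1}$ and to the square root $(q,p+q_2e_1/2)$ of $\Gamma$. It follows that the inverse of a $\Gamma$-word is a $\Gamma$-word of the same length, so that $\gamma(\psi^{-1})=\gamma(\psi)$ for every embedding $\psi$. It also follows that, for $N\ge2$, every $\Gamma$-word of length at most $N$ can be written with length exactly $N$.

\begin{prop}\label{prop:linear}
Write $A_M(q,p)=(q,Mp)$.
\begin{itemize}
\item[(i)] Every $A\in SL_d(\R)$ satisfies $\gamma(A)\le C$.
\item[(ii)] There is $p_*\in\R^n$ with $J(p_*)>0$, $\nabla J(p_*)\ne0$ and $\ell(A_{DG(p_*)}^{-1})\le6n$.
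\item[(iii)] $\ell(\Gamma)\le6n+1$, and hence $\ell_K\le(6n+1)\gamma_K$.
\end{itemize}
\end{prop}

\begin{proof}
(i) By \eqref{eq:ranktwo}, an elementary matrix that adds a multiple of a $q$-coordinate to a $p$-coordinate has $\gamma\le1$. Conjugation by $(q,p)\mapsto(-p,q)$ exchanges the roles of $q$ and $p$. Every remaining elementary matrix is a commutator of two of these. Finally, $A$ is a product of at most $C$ elementary matrices.

(ii) Let $\M_k=\{M\in GL_n(\R):\ell(A_M)\le k\}$. These sets are closed in $GL_n(\R)$, are invariant under similarity by \eqref{eq:lift}, and satisfy $\M_j\M_k\subset\M_{j+k}$. Let $M=DG(a)$ be invertible. The maps
\[
(q,p)\longmapsto\Big(q,\frac{G(a+\epsilon p)-G(a)}{\epsilon}\Big)
\]
are $\Phi$-words of length one, since $(q,p)\mapsto(q/\epsilon,\epsilon p)$ and all translations are symplectic. Letting $\epsilon\to0$ gives $M\in\M_1$.

Write $M=M_sM_u$ with commuting semisimple and unipotent factors. The real Jordan form shows that $M_s$ is a limit of matrices similar to $M$, so $M_s\in\M_1$. In a suitable basis $M_s$ is block diagonal, with scalar blocks and $2\times2$ blocks that are multiples of rotations. In this basis $M_sM_s^T\in\M_2$ is diagonal, with determinant $J(a)^2$. The product of the $n$ matrices obtained by cyclically permuting its diagonal is $J(a)^2I$. Hence
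\[
J(a)^2I\in\M_{2n},\qquad J(a)^2M_s^{-1}\in\M_{2n-1},\qquad J(a)^2M_u\in\M_{2n}.
\]
Since $M_u^{-1}$ is similar to $M_u$, we obtain $J(a)^4M^{-1}\in\M_{4n}$.

By Assumption~\ref{ass}, the range of $J$ contains $[e^{-2\eta},e^{2\eta}]$ for some $\eta>0$. The open set $O=\{e^{-\eta}<J<e^\eta,\ \nabla J\ne0\}$ is nonempty by the mean value theorem. For $a\in O$ choose $b$ with $J(b)=J(a)^{-2}$. Multiplying by $J(b)^2I\in\M_{2n}$ gives $DG(a)^{-1}\in\M_{6n}$. Thus any $p_*\in O$ will do.

(iii) Let $n\ge2$. If $DG=cI$ on $O$ for a function $c$, then $\partial_jc=\partial_i\partial_jG_i=0$ for $i\ne j$, which contradicts $\nabla J\ne0$. So $M=DG(a)$ is not scalar for some $a\in O$. Choose $v\ne0$ that is not an eigenvector of $M$. Then $A_M\Gamma_{vv^T}A_M^{-1}=\Gamma_{Mvv^T}$ has cost at most $6n+1$, and \eqref{eq:ranktwo} applies to it.
\end{proof}

\subsection{Planar maps}

A box is a product of intervals, possibly unbounded. We call an embedding of an open box \emph{planar} if it changes at most two of the $d$ coordinates. These two components may depend on all coordinates.

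\begin{prop}\label{prop:planar}
Every volume-preserving planar map $\psi$ satisfies $\gamma(\psi)\le C$.
\end{prop}

\begin{proof}
For $n=1$ this is (E1). Let $n\ge2$. After conjugation by a translation and a signed permutation in $SL_d(\R)$, the box contains $0$ and $\psi(z,y)=(F(z,y),y)$, where $z=(q_1,p_1)$. The maps
\[
F_s(z,y)=\frac{F(sz,sy)-F(0,sy)}s+sF(0,sy),\qquad0\le s\le1,
\]
join $F$ to the matrix $D_zF(0,0)\in SL_2(\R)$, which we join in turn to the identity. Each $F_s(\cdot,y)$ is an area-preserving embedding of a rectangle. The generating field is therefore Hamiltonian in $z$. Normalizing its Hamiltonian to vanish at $F_s(0,y)$ makes it smooth in all variables. After a cutoff, $\psi$ agrees on a given compact set with the time-one map of
\begin{equation}\label{eq:weak}
\dot z=\mathbb J\nabla_zH_s(z,y),\qquad\dot y=\epsilon\,\mathbb J\nabla_yH_s(z,y)
\end{equation}
for $\epsilon=0$. Here $H_s$ is compactly supported and $\mathbb J$ denotes the canonical matrix of the appropriate size.

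For $\epsilon>0$ the system \eqref{eq:weak} is Hamiltonian for the form $\omega_z+\epsilon^{-1}\omega_y$. This form is a constant multiple of $A^*\omega$ for a diagonal $A\in SL_d(\R)$. The time-one map is then $A^{-1}SA$ with $S\in\Sy$, so it has $\gamma\le C$ uniformly in $\epsilon$. Now let $\epsilon\to0$.
\end{proof}

To change volume we use the planar diffeomorphism
\[
E(q,p)=(e^{p_1}q_1,q_2,\dots,q_n,p),\qquad\lambda_E=p_1.
\]

\begin{prop}\label{prop:E}
There is $\mu=\mu(f)>0$ such that the restriction of $E$ to $\{|p_1|<\mu\}$ has $\ell\le C$. For $f=p_1^2e_1$ this holds for every $\mu>0$.
\end{prop}

\begin{proof}
Choose $P\in GL_n(\R)$ with $Pe_1=\nabla J(p_*)$, and put
\[
\hat G(p)=P^{-1}DG(p_*)^{-1}G(p_*+Pp),\qquad\hat J=\det D\hat G.
\]
Then $D\hat G(0)=I$ and $\partial_1\hat J(0)>0$. By Proposition~\ref{prop:linear}(ii), the map $(q,\hat G(p))$ has cost at most $6n+1$. For $p$ in a small box around $0$, this map equals
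\begin{equation}\label{eq:Psi}
(q,p)\longmapsto(D\hat G(p)^Tq,\,p)
\end{equation}
followed by the symplectic embedding $(q,p)\mapsto(D\hat G(p)^{-T}q,\hat G(p))$. So \eqref{eq:Psi} has bounded cost there.

For small $p$, Gaussian elimination reduces $D\hat G(p)^T$ to $\operatorname{diag}(\hat J(p),1,\dots,1)$ in at most $C$ steps. Each step multiplies two rows by a matrix in $SL_2(\R)$ that depends smoothly on $p$, and so defines a volume-preserving planar map. Hence the map that multiplies $q_1$ by $\hat J(p)$ has bounded cost. Conjugate it by $(q_i,p_i)\mapsto(q_i/\epsilon,\epsilon p_i)$, $i\ge2$, and let $\epsilon\to0$. The limit multiplies $q_1$ by $e^{j(p_1)}$, where $j(p_1)=\log\hat J(p_1,0,\dots,0)$. The function $j$ maps a small interval around $0$ diffeomorphically onto an interval $(-\mu,\mu)$. Conjugation by the symplectic embedding $(q_1,p_1)\mapsto(q_1/j'(p_1),j(p_1))$ now gives $E$.

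For $f=p_1^2e_1$ take $\hat G=G$ on $\{p_1>-1/2\}$. No elimination is needed, and $j(p_1)=\log(1+2p_1)$ is onto $\R$.
\end{proof}

From now on $\mu$ is a finite number as in Proposition~\ref{prop:E}. A $p_1$-line is a line parallel to the $p_1$-axis.

\begin{prop}\label{prop:variation}
Let $h$ be a diffeomorphism that changes only $p_1$. Suppose that $\lambda_h$ has compact support and total variation at most $\mu/2$ on each $p_1$-line. Then $\ell(h)\le C$.
\end{prop}

\begin{proof}
Fix a compact set $K$ and put
\[
\lambda_1=\int_0^{p_1}\Big(\epsilon+\sqrt{\epsilon^2+(\partial_{p_1}\lambda_h)^2}\Big)\,dp_1,\qquad\lambda_2=\lambda_h-\lambda_1.
\]
Since $|\lambda_h|\le\mu/4$, we have $|\lambda_1|,|\lambda_2|<\mu$ on $K$ for small $\epsilon>0$. Moreover, $\partial_{p_1}\lambda_1$ is bounded and at least $\epsilon$, and $\partial_{p_1}\lambda_2\le-\epsilon$. Replacing $(q_1,p_1)$ by $(q_1,\lambda_1)$ and by $(-q_1,\lambda_2)$ therefore defines two diffeomorphisms $Y_1$ and $Y_2$. Put
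\[
X_1=EY_1^\flat,\qquad X=E\,(Y_2X_1^{-1})^\flat X_1.
\]
By (K3), $X_1$ is a diffeomorphism with log-Jacobian $\lambda_1$, and $X$ is a planar embedding of $\R^d$ with log-Jacobian $\lambda_1+\lambda_2=\lambda_h$. Starting from $K$, the two copies of $E$ are evaluated at points whose $p_1$-coordinates are $\lambda_1$ and $\lambda_2$. Propositions~\ref{prop:linear}--\ref{prop:E} thus give $\ell_K(X)\le C$. Finally, $V=Xh^{-1}$ is planar and preserves volume. So $\gamma(V^{-1})\le C$, and $h=V^{-1}X$ has bounded cost on $K$.
\end{proof}

\section{Volume-preserving maps}\label{sec:volume}

We first approximate a volume-preserving map near one segment, then on many thin tubes at once, and finally on any compact set. In this section the coordinates are listed as $x=(x_1,\dots,x_d)=(t,\zeta)$, where $t=p_1$ and $\zeta\in\R^{d-1}$.

\subsection{Approximation near a segment}

\begin{prop}\label{prop:segment}
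Let $n\ge2$, let $\psi$ be a volume-preserving diffeomorphism, and let $\Sigma=[-L,L]\times\{\zeta_0\}$. Then $\gamma_\Sigma(\psi)\le C$.
\end{prop}

\begin{proof}
Take $\zeta_0=0$, and let $t$ range over a slightly larger compact interval. We reduce $\psi$ near $\Sigma$ to the identity by at most $C$ volume-preserving linear and planar maps.

a) The secant and tangent directions of the arc $c(t)=\psi(t,0)$ depend on at most two parameters. Since $d\ge4$, they omit some direction. After a map in $SL_d(\R)$ we may thus assume that $(c_2,\dots,c_d)$ is an embedded arc. Choose a function $a$ with $a(c_2(t),\dots,c_d(t))=t-c_1(t)$. Apply the shear $x_1\mapsto x_1+a(x_2,\dots,x_d)$, and then the shears $x_i\mapsto x_i-c_i(x_1)$ for $i\ge2$. The resulting map $g=(g^1,\dots,g^d)$ fixes the points $(t,0)$.

b) The matrix $A(t)=(\partial_jg^i(t,0))_{i,j\ge2}$ has determinant one. We reduce it to the identity by row operations, one column at a time. Suppose that the earlier columns have been reduced and that $m\ge2$ rows have not yet served as pivots. The entries of the current column in these rows form a curve in $\R^m\setminus\{0\}$. By Sard's theorem, almost every linear map $\R^m\to\R^2$ vanishes nowhere on this curve. After a constant operation in $SL_m(\R)$, the first two entries therefore have no common zero. An operation in $SL_2(\R)$, smooth in $t$, turns them into $(1,0)$. Elementary operations then clear the rest of the column. In the last column the pivot is $\det A=1$.

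Each operation $B(t)$ defines a volume-preserving linear or planar map $(t,\zeta)\mapsto(t,B(t)\zeta)$. After composing with these maps, we have
\begin{equation}\label{eq:tangent}
g(t,0)=(t,0),\qquad dg^j(t,0)=dx_j\quad(j\ge2).
\end{equation}

c) Suppose that \eqref{eq:tangent} holds and that $g^j=x_j$ for all $j<i$, where $1\le i<d$. Let $u$ replace $x_i$ by $g^i(x)$. It fixes the points $(t,0)$ and has Jacobian determinant one there, so it is an embedding near $\Sigma$. Let $v$ replace $x_{i+1}$ by $\int_0^{x_{i+1}}\det D(u^{-1})\,dx_{i+1}$. Then $vu$ is a volume-preserving planar map on a thin box around $\Sigma$, and it satisfies \eqref{eq:tangent}. The map $g(vu)^{-1}$ also satisfies \eqref{eq:tangent}, and its first $i$ components are $x_1,\dots,x_i$. After $d-1$ such steps the remaining map changes only $x_d$, so it is planar.
\end{proof}

\subsection{Simultaneous approximation on disjoint sets}

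\begin{define}[{\bf Starlike set}]
A set $A\subset\R^d$ is starlike if it is the image of a compact box under a diffeomorphism and there is a vector field $Z$ near $A$ with $\mathcal L_Z\omega=\omega$ whose backward flow $Z^{-s}$, $s\ge0$, maps $A$ into itself and converges uniformly on $A$ to a point.
\end{define}

A compact box with center $a$ is starlike, with $Z(x)=(x-a)/2$.

\begin{prop}\label{prop:separate}
Disjoint starlike sets $A_1,\dots,A_m$ have neighborhoods $O_i$ with the following property. Whenever $v_1,\dots,v_m\in\R^d$ are sufficiently far apart, some element of $\Sy$ equals $x\mapsto x+v_i$ on $O_i$ for all $i$.
\end{prop}

\begin{proof}
Near $A_i$ put $e_s(x)=e^{s/2}Z_i^{-s}(x)$. These maps are symplectic, and the sets $e_s(A_i)\subset e^{s/2}A_i$ are disjoint. For large $s_0$, the sets $e_{s_0}(A_i)$ lie in the interiors of disjoint closed round balls $B_i$. By (E2), a compactly supported $S\in\Sy$ equals $e_{s_0}$ near $\bigcup A_i$. Put $O_i=S^{-1}(\operatorname{int}B_i)$.

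The balls $B_i$ can be translated continuously to $B_i+v_i$ while remaining disjoint. To see this, join the two configurations of centers by a path of configurations of distinct points, dilate this path by a large factor, and connect its ends to the given configurations by dilations. By (E2), some $S'\in\Sy$ equals $x\mapsto x+v_i$ on each $B_i$. Let $S''$ be the product of the maps $x\mapsto S^{-1}(x-v_i)+v_i$. If the $v_i$ are far apart, only the $i$-th factor acts near $v_i$. Then $S''S'S$ is the required map.
\end{proof}

\begin{prop}\label{prop:parallel}
Let $\psi$ be a diffeomorphism, and let $A_1,\dots,A_m$ be disjoint starlike sets whose images under $\psi$ are starlike. If $N\ge2$ and $\gamma_{A_i}(\psi)\le N$ for all $i$, then $\gamma_{\bigcup A_i}(\psi)\le N$.
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:separate} to the sets $A_i$ and to the sets $\psi(A_i)$, obtaining neighborhoods $O_i$ and $O_i'$. Fix small compact neighborhoods $K_i\subset O_i\cap\psi^{-1}(O_i')$ of the $A_i$. Let $W_i$ be a $\Gamma$-word of length exactly $N$ that approximates $\psi$ on $K_i$ as closely as we wish, so that $W_i(K_i)\subset O_i'$. By (E1) we may take its symplectic factors $S_{i,k}$ compactly supported.

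Choose vectors $v_i$ with zero $q$-component that are very far apart. Translation by $v_i$ commutes with $\Gamma$. Let $W$ be the word of length $N$ whose $k$-th symplectic factor is the product over $i$ of the maps $x\mapsto S_{i,k}(x-v_i)+v_i$. Then $W(x+v_i)=W_i(x)+v_i$ for $x\in K_i$. Let $S,S'\in\Sy$ translate $O_i$ and $O_i'$, respectively, by $v_i$. The word $(S')^{-1}WS$ has length $N$ and equals $W_i$ on $K_i$ for every $i$.
\end{proof}

The next result shows that this applies to thin tubes, however densely they are packed.

\begin{prop}\label{prop:tubes}
Let $\psi$ be a diffeomorphism and $L,R>0$. There is $\delta>0$ such that $\psi([-L,L]\times B)$ is starlike for every closed cube $B\subset[-R,R]^{d-1}$ with sides parallel to the axes and of length at most $\delta$.
\end{prop}

\begin{proof}
We construct the field on $[-L,L]\times B$ for the form $\omega_1=\psi^*\omega$, and then push it forward by $\psi$. Write $\omega_1=dt\wedge\theta+\kappa$, where the one-form $\theta$ and the two-form $\kappa$ do not contain $dt$. Since $\omega_1$ is nondegenerate, $\theta$ vanishes nowhere.

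a) There are $c>0$ and a smooth $\R^{d-1}$-valued function $w$ near $[-L,L]\times[-R,R]^{d-1}$ such that $\theta(w)=1$ and
\begin{equation}\label{eq:inward}
\xi_k\big(\xi_k+\theta(\xi)w_k\big)\ge c|\xi|_\infty^2\qquad\text{whenever }\xi\in\R^{d-1},\ |\xi_k|=|\xi|_\infty.
\end{equation}
At a single point take $w_k=\operatorname{sign}(\theta_k)/\sum_j|\theta_j|$. If $\xi_k=|\xi|_\infty=1$, then $\theta(\xi)w_k\ge-1$. Equality would require $\theta_k\ne0$ and $\theta(\xi)=-\operatorname{sign}(\theta_k)\sum_j|\theta_j|$, which forces $\xi_k=-1$. So the inequality is strict. The vector $w/\theta(w)$ then works at nearby points. The conditions are convex in $w$, so a partition of unity and compactness give the claim.

b) Let $\zeta_0$ be the center of $B$ and $\xi=\zeta-\zeta_0$. From now on $\theta$, $\kappa$ and $w$ are evaluated at $(t,\zeta_0)$. All error terms are uniform in $|t|\le L$ and in $\zeta_0$. The pullback of $\omega_1$ to the line $\xi=0$ vanishes. The homotopy formula for the maps $(t,\xi)\mapsto(t,s\xi)$ therefore gives a primitive
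\[
\vartheta=-\theta(\xi)\,dt+\tfrac12\kappa(\xi,\cdot)+O(|\xi|^2)
\]
of $\omega_1$. For $0<\epsilon<1$ define $Z=(Z^t,Z^\xi)$ by
\[
\iota_Z\omega_1=\vartheta+d\Big(\tfrac12\theta(\xi)\kappa(w,\xi)+\epsilon\,t\,\theta(\xi)\Big).
\]
Then $\mathcal L_Z\omega_1=\omega_1$. The right-hand side equals
\[
\Big(\epsilon t+\tfrac12\kappa(w,\xi)\Big)\theta-\theta(\xi)\,dt+\tfrac12\kappa\big(\xi+\theta(\xi)w,\cdot\big)+O(\epsilon|\xi|+|\xi|^2).
\]
Compare this with $\iota_Z(dt\wedge\theta+\kappa)=Z^t\theta-\theta(Z^\xi)\,dt+\kappa(Z^\xi,\cdot)$, using $\theta(w)=1$ and $\omega_1=dt\wedge\theta+\kappa+O(|\xi|)$. We obtain
\[
Z^t=\epsilon t+O(|\xi|),\qquad Z^\xi=\tfrac12\big(\xi+\theta(\xi)w\big)+O(\epsilon|\xi|+|\xi|^2).
\]

c) Choose first $\epsilon$ and then $\delta$ small. By \eqref{eq:inward}, the field $-Z$ points strictly inward on every face of $[-L,L]\times B$, and $|\xi|_\infty$ decays at a uniform exponential rate along its flow. The equation $\dot t=-\epsilon t+O(|\xi|)$ then shows that $t\to0$ uniformly.
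\end{proof}

\subsection{A uniform bound}

\begin{prop}\label{prop:volume}
Every volume-preserving diffeomorphism $\psi$ satisfies $\ell(\psi)\le C$.
\end{prop}

\begin{proof}
For $n=1$ the cost is zero, so let $n\ge2$. Fix a compact set $K$. By (E1) we may assume that $K$ and the support of $\psi$ lie in a cube $O=(-R,R)^d$. Let $\tau(t,\zeta)=(t+2R,\zeta)$.

Fix $b\in C_c^\infty(-1,1)$ with $b=1$ on $[-1/2,1/2]$, and let $L>6R$. Take the families \eqref{eq:cubes} and the functions $\chi_j$ with $D=d-1$ and $M=d$. Keep only the cubes that meet $[-R,R]^{d-1}$, and set $\chi_j=0$ on the others. Let $h_j$ be the time-one map of the field
\[
2R\,\chi_j(\zeta)\,b(t/L)\,\partial_t.
\]
These fields commute, so $h=h_1\cdots h_d$ equals $\tau$ on $\tau^{-1}(O)$. On that set $\psi^{-1}$ is the identity. Consequently
\begin{equation}\label{eq:displace}
\psi=\psi h\psi^{-1}\tau^{-1}=(\psi h_1\psi^{-1})\cdots(\psi h_d\psi^{-1})\,\tau^{-1}\qquad\text{on }O.
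\end{equation}

In the variable $t/L$, the map $h_j$ is the flow of $b$ for a time at most $2R/L$. The total variation of $\lambda_{h_j}$ on each $p_1$-line is therefore $O(R/L)$, uniformly in $\delta$. Fix $L$ so large that Proposition~\ref{prop:variation} gives $\ell(h_j)\le C$.

The bound in Proposition~\ref{prop:segment} holds on a neighborhood of each segment. By compactness, for small $\delta$ it holds on every tube $[-L,L]\times B$ over a retained cube $B$. Decreasing $\delta$ further, we make the images of these tubes under $\psi$ starlike, by Proposition~\ref{prop:tubes}. Fix $j$, and let $A$ be the union of the tubes over the retained cubes of $\mathcal C_j$. Proposition~\ref{prop:parallel} gives $\Gamma$-words $W_k$ of length at most $C$ that converge to $\psi$ on a neighborhood of $A$.

The $W_k$ are diffeomorphisms, and $W_k^{-1}\to\psi^{-1}$ near $\psi(A)$. Since $h_j$ is supported in $A$, the map $W_kh_jW_k^{-1}$ is supported in $W_k(A)$, which eventually lies in any given neighborhood of $\psi(A)$. It follows that $W_kh_jW_k^{-1}\to\psi h_j\psi^{-1}$ in $C^\infty$ on all of $\R^d$. By Proposition~\ref{prop:linear}(iii), $\ell(\psi h_j\psi^{-1})\le C$. Now \eqref{eq:displace} gives $\ell_K(\psi)\le C$.
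\end{proof}

\section{Universal approximation with a fixed force}\label{sec:main}

\subsection{Universal approximation theorem}

By Proposition~\ref{prop:volume}, the costs of two diffeomorphisms with the same Jacobian determinant differ by at most $C$. It remains to produce a given determinant.

\begin{prop}\label{prop:jacobian}
If $\psi$ is a diffeomorphism and $\lambda=\lambda_\psi$ has compact support, then $\ell(\psi)\le C(1+\|\lambda\|_\infty/\mu)$.
\end{prop}

\begin{proof}
Use \eqref{eq:cubes} with $D=d$ and $M=d+1$. For small $\delta$, the variation of $\chi_j\lambda$ along a $p_1$-line inside one cube is at most $C\|\lambda\|_\infty$. Choose a positive integer $m\le1+C\|\lambda\|_\infty/\mu$ such that the corresponding variation of $\chi_j\lambda/m$ is at most $\mu/2$. Let $\lambda_1,\dots,\lambda_{mM}$ list each function $\chi_j\lambda/m$ exactly $m$ times, and put $\Lambda_i=\lambda_1+\dots+\lambda_i$. The map $\psi k_\lambda^{-1}$ preserves volume. It therefore suffices to bound the cost of each $g_i=k_{\Lambda_i}k_{\Lambda_{i-1}}^{-1}$ by $C$.

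The function $\lambda_i$ is supported in finitely many disjoint cubes. By Proposition~\ref{prop:separate}, some $S\in\Sy$ translates them so that no $p_1$-line meets two of the translates. Put $k=k_{\Lambda_{i-1}\circ S^{-1}}$ and $V=kSk_{\Lambda_{i-1}}^{-1}$. Then $V$ preserves volume, and $g_iV^{-1}$ has log-Jacobian $\rho=\lambda_i\circ S^{-1}\circ k^{-1}$. Since $k$ only reparametrizes the $p_1$-lines, $\rho$ has variation at most $\mu/2$ on each of them. We have $g_i=V'k_\rho V$ with $V'$ volume-preserving, and Propositions~\ref{prop:variation} and~\ref{prop:volume} apply.
\end{proof}

\begin{thm}[{\bf Universal approximation theorem with one fixed force}]\label{thm:universal}
Let $f$ satisfy Assumption~\ref{ass}. There are $C=C(n)$ and $\mu=\mu(f)>0$ with the following property. Let $s\ge1$ and $0\le r\le s$ be integers, and let $\varphi$ be an orientation-preserving $C^s$ diffeomorphism of $T^*Q$, for example an element of $LdA^s(T^*Q)$. Then for every closed ball $K$,
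\begin{equation}\label{eq:main}
N_r(\varphi,K)\le C\Big(1+\frac1\mu\max_K|\log\det D\varphi|\Big).
\end{equation}
For $f(p)=(p_1^2,0,\dots,0)$ we have $N_r(\varphi,K)\le C$ for all such $\varphi$, $K$ and $r$.
\end{thm}

\begin{proof}
Translations are symplectic, so we may center $K$ at $0$. Smooth diffeomorphisms are dense in the $C^s$ diffeomorphisms for $s\ge1$ \cite[Chapter~2]{Hirsch}. Let $\psi$ be one that is arbitrarily close to $\varphi$ in $C^s(K)$. By (K2), applied to $\lambda_\psi$ times a cutoff function, we may assume that $\lambda_\psi$ has compact support and that $\|\lambda_\psi\|_\infty\le\max_K|\lambda_\varphi|+\mu$. Propositions~\ref{prop:jacobian} and~\ref{prop:words} give \eqref{eq:main}. For the quadratic force, $\mu$ is arbitrary by Proposition~\ref{prop:E}.
\end{proof}

\paragraph{Remark.} Approximating the single function $f$ by a perceptron recovers \cite[Theorem~3.4]{BT}, now without the loss of one derivative. For the flow of \eqref{eq:system}, Liouville's formula expresses $\log\det D\varphi$ as the time integral of $\operatorname{div}_pf_{\rm sys}$ along trajectories. If $\operatorname{div}_pf_{\rm sys}=0$, as for magnetic and positional forces, then $C$ forced blocks suffice for every Hamiltonian and every time horizon.

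\subsection{The optimal number of forced blocks}

\begin{thm}[{\bf Necessity and sharp count}]\label{thm:sharp}
Let $f$ be any smooth force for which $G=\mathrm{id}+f$ is an orientation-preserving diffeomorphism of $\R^n$. Put $\alpha=\inf\log J$ and $\beta=\sup\log J$.
\begin{itemize}
\item[(i)] The $f$-networks approximate all Lagrange-d'Alembert maps uniformly on compact sets if and only if $\alpha<0<\beta$.
\item[(ii)] Suppose that $-\infty<\alpha<0<\beta<\infty$. There is a constant $C_f$, depending only on $n$ and $f$, such that for all $\varphi$, $K$, $r$ as in Theorem~\ref{thm:universal}, with $\nu$ given by \eqref{eq:nu},
\[
\nu\le N_r(\varphi,K)\le\nu+C_f(1+\sqrt\nu).
\]
For $n=1$ the upper bound improves to $\nu+C_f$.
\end{itemize}
\end{thm}

\begin{proof}
a) An $f$-network with $N$ forced blocks is a homeomorphism that multiplies the volume of a ball by a factor between $e^{N\alpha}$ and $e^{N\beta}$. Suppose that networks $\mathcal N_k$ converge to $\varphi$ uniformly on a closed ball $B$. Then $\mathcal N_k(B)$ eventually lies in any given neighborhood of $\varphi(B)$. By homotopy invariance of the degree, it eventually contains any given compact subset of the interior of $\varphi(B)$. So its volume converges to that of $\varphi(B)$.

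Now shrink $B$ to a point. We find that $\alpha\ge0$ forces $\lambda_\varphi\ge0$, and that $\beta\le0$ forces $\lambda_\varphi\le0$. Both signs occur for Lagrange-d'Alembert maps by Proposition~\ref{prop:lda}. Together with Theorem~\ref{thm:universal} this proves (i). In the setting of (ii), networks with at most $N$ forced blocks give $N\alpha\le\lambda_\varphi\le N\beta$ on $K$, that is, $N\ge\nu$.

b) For the upper bound, center $K$ at $0$ and approximate $\varphi$ in $C^s(K)$ by a smooth diffeomorphism $\psi$. Then $\lambda=\lambda_\psi$ satisfies $(\nu+1)\alpha<\lambda<(\nu+1)\beta$ on $K$. Choose positive integers $m,M$ with $mM\ge\nu+1$. As in \eqref{eq:Psi}, the diffeomorphism $\Psi(q,p)=(DG(p)^Tq,p)$ is a $\Phi$-word of length one. It preserves $p$, so $\Psi^m$ has log-Jacobian $m\log J(p)$.

Take the $M$ families \eqref{eq:cubes} with $D=d$, and keep the cubes that meet $K$. Let $\delta$ be so small that $\lambda$ oscillates by at most $1$ on each of them. For each such cube $B$ choose $x_B\in B\cap K$. Since $m\alpha<\lambda(x_B)/M<m\beta$, the open set
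\[
O_B=\{p\in\R^n:|m\log J(p)-\lambda(x_B)/M|<1/M\}
\]
is nonempty. By shrinking the cubes and moving them, we find a diffeomorphism $Y_i$ that maps each retained $B\in\mathcal C_i$ into $\R^n\times O_B$.

Put $W_0=\mathrm{id}$. Given $W_{i-1}$, use (K3) and (E1) to choose a volume-preserving diffeomorphism $V_i$ that agrees with $(Y_iW_{i-1}^{-1})^\flat$ on $W_{i-1}(K)$, and put $W_i=\Psi^mV_iW_{i-1}$. By Proposition~\ref{prop:volume},
\begin{equation}\label{eq:stages}
\ell(W_M)\le mM+CM.
\end{equation}
On $K$ the maps $V_iW_{i-1}$ and $Y_i$ have the same $p$-component. Consider the contribution of stage $i$ to $\lambda_{W_M}(x)$, for $x\in K$. It differs from $\lambda(x)/M$ by at most $2/M$ if $x$ lies in a cube of $\mathcal C_i$, and by at most $m(\beta-\alpha)$ otherwise. The second case occurs for at most $d$ indices. Hence
\[
|\lambda-\lambda_{W_M}|\le2+dm(\beta-\alpha)\qquad\text{on }K.
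\]

c) Let $\rho$ be compactly supported, equal to $\lambda-\lambda_{W_M}$ near $K$, and bounded in absolute value by $3+dm(\beta-\alpha)$. The function $\lambda_{W_M}+\rho$ is bounded. By (K2) we may change $\psi$ away from $K$ so that this function is its log-Jacobian. Then $\psi W_M^{-1}$ has log-Jacobian $\rho\circ W_M^{-1}$. Proposition~\ref{prop:jacobian} and \eqref{eq:stages} give
\[
\ell_K(\psi)\le mM+CM+C_fm.
\]
Take $m=M=\lceil\sqrt{\nu+1}\,\rceil$ and apply Proposition~\ref{prop:words}. For $n=1$ the maps $V_i$ are symplectic, so the term $CM$ is absent, and we take $m=1$ and $M=\lceil\nu+1\rceil$.
\end{proof}

Finally, the constant in Theorem~\ref{thm:universal} must grow with the dimension.

\begin{prop}
Let $f=f(p)$ be any smooth force and $K$ a closed ball. If $r$ is large enough in terms of $n$, there are smooth Lagrange-d'Alembert maps $\varphi$, arbitrarily close to the identity in $C^r(K)$, with $N_r(\varphi,K)\ge2n-1$.
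\end{prop}

\begin{proof}
Consider $r$-jets at the center of $K$, without their constant terms, and put $u_r=r^d/d!$. As $r\to\infty$, the jets of all maps form a vector space of dimension $(d+o(1))u_r$. The jets of symplectic maps lie in an algebraic group of dimension $\binom{d+r+1}d-d-1=(1+o(1))u_r$, whose Lie algebra consists of the polynomial Hamiltonians with terms of degrees $2,\dots,r+1$. The jets of $\Phi$, at all points, lie in an affine space of dimension $O(r^n)=o(u_r)$.

Composition of jets is polynomial. So the jets of $f$-networks with at most $N$ forced blocks lie in a semialgebraic set of dimension at most $(N+1+o(1))u_r$, and the closure of this set has the same dimension \cite[Section~2.8]{BCR}. For $N=2n-2$ and large $r$, the closure is nowhere dense. Choose a jet outside it and close to the identity. Realize it by a $C^r$-small compactly supported perturbation of the identity, and apply Proposition~\ref{prop:lda}.
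\end{proof}

\section{Summary}\label{sec:summary}

The trained force networks of a GFHNN can be replaced by one fixed force without losing universality in any $C^r$ topology. The number of times this force must be applied is bounded in terms of the Jacobian determinant of the target alone. For invertible blocks with bounded log-Jacobian, the volume bound \eqref{eq:nu} is asymptotically attained. For a quadratic force, a number depending only on $n$ serves all targets.

These are existence results. They do not bound the number of force-free blocks, and the symplectic rescalings in the proofs become badly conditioned as the accuracy increases. We have not determined the best constant $C(n)$, nor whether the term $\sqrt\nu$ is needed for $n\ge2$. The parameter-dependent networks of \cite{BT} are not treated here.

\end{document}
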